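# A Computational Price for Privacy in Higher Moment Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kothari, Manurangsi and Velingker gave a polynomial-time $(\epsilon,\delta)$-differentially private (DP) algorithm that estimates the higher moments of certifiably subgaussian distributions in injective norm. We show how far its sample complexity can be lowered, and that the answer depends on the running time.

Fix an order $t\ge3$, and let $d$ be the dimension and $\alpha$ the error. With unbounded time, the sample complexity is
$$\widetilde\Theta\left(\frac d{\alpha^2}+\frac1\epsilon\min\left\{\frac{d^{3/2}}{\alpha^2},\frac{d^{(t+1)/2}}{\alpha}\right\}\right).$$
Assuming the hardness of tensor PCA, polynomial-time algorithms with inverse-polynomial $\alpha$ need
$$\frac{d^{-o(1)}}\epsilon\min\left\{\frac{d^{3/2}}{\alpha^3},\frac{d^{(t+1)/2}}{\alpha}\right\}$$
samples. For $\alpha\le d^{-(t-2)/4}$, adding Gaussian noise to every entry of the moment tensor is therefore essentially optimal among efficient algorithms. Inefficient private algorithms beat it by a factor of up to $d^{(t-2)/4}$. The lower bounds hold for isotropic distributions, without outliers, and at constant success probability.

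## 1 Introduction

We study private estimation of the moment tensor $M^{(t)}=\mathbb E[x^{\otimes t}]$ of a distribution on $\mathbb R^d$. The goal is to approximate the directional moment $\mathbb E\langle x,u\rangle^t$ for all unit vectors $u$ at once, as the method of moments requires.

Kothari, Manurangsi and Velingker [KMV22] solved this problem in polynomial time for certifiably subgaussian distributions. Their algorithm tolerates outliers and needs no bound on the condition number. It computes a stable estimate from a sum-of-squares relaxation and then adds suitably scaled Gaussian noise to the whole tensor. For even $t<2k$ dividing $2k$, its sample complexity grows as $d^{4k}$.

The case $t=2$ without outliers is now well understood. Privacy costs about $d^{3/2}/(\alpha\epsilon)$ samples. This is necessary for all algorithms [KMS22, Nar23, PH24] and achievable in polynomial time [BHS23]. For $t\ge3$, adding noise to the whole tensor costs $d^{(t+1)/2}/(\alpha\epsilon)$ samples, even if the sensitivity is brought down to its natural value $d^{t/2}/n$. We know of no earlier lower bound on the cost of privacy for these moments beyond the one for covariance.

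**This work.** We determine when this cost of noise addition can be avoided with unbounded time. We then show that, at high accuracy, no polynomial-time algorithm avoids it unless tensor PCA is easy. In a range of parameters, moments can be estimated privately, and they can be estimated efficiently, but not both from the same number of samples.

**Why should privacy make estimation harder to compute?** A private estimator with few samples has to be biased: it must ignore most small perturbations of the moment tensor. Yet it must follow every large rank-one perturbation. We show that any algorithm that does both can be used to distinguish a spiked tensor from noise.

### 1.1 Our Results

Fix $t\ge3$ and a constant $C\ge9$. Let $\mathsf{SG}_d$ be the class of distributions on $\mathbb R^d$ with
$$\mathbb E\langle x,u\rangle^{2k}\le (Ck)^k\|u\|^{2k}\qquad\text{for all }u\in\mathbb R^d,\ k\in\mathbb N. \tag{1}$$
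Let $\mathsf{CSG}_d\subseteq\mathsf{SG}_d$ consist of the distributions that have mean zero and identity covariance and are *certifiably $9$-subgaussian*. This means that, for every $k$, inequality (1) with $C=9$ has a degree-$2k$ sum-of-squares proof in $u$. Our upper bounds hold on the larger class and our lower bounds on the smaller one.

The injective norm of a tensor is $\|E\|_{\rm inj}=\sup\langle E,u_1\otimes\dots\otimes u_t\rangle$, over unit vectors $u_i$.

**Definition 1.1 (Moment Estimator).** An *$(n,\alpha)$-estimator* for a class maps $n$ points to a symmetric tensor $\hat M$. On i.i.d. samples from any distribution in the class, it must satisfy $\|\hat M-M^{(t)}\|_{\rm inj}\le\alpha$ with probability at least $2/3$.

A *spike* of order $\ell$ and side $b$ is a unit tensor $S=b^{-\ell/2}s_1\otimes\dots\otimes s_\ell$, where the $s_i\in\{\pm1\}^b$ are independent and uniform. Throughout, $W$ denotes a tensor with independent standard Gaussian entries.

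**Hypothesis 1.2 (Tensor PCA).** Fix $\ell\ge3$ and $\gamma\in(0,1/4)$, and let $N=b^\ell$. No randomized polynomial-time test distinguishes $W$ from $N^{1/4-\gamma}S+W$ with both error probabilities tending to $0$ as $b\to\infty$.

This is the standard conjectured threshold for the model of Montanari and Richard [MR14]. Our version follows from the one with a symmetric sign spike by passing to an off-diagonal block. It is supported by sum-of-squares and low-degree lower bounds [HKP+17, KWB19]. It is also related by reductions to hypergraph planted clique [BB20] and to noisy $k$-XOR [BH26].

**Theorem 1.3 (Polynomial-Time Estimators).** *Assume Hypothesis 1.2. Fix $t\ge3$ and $\kappa,\zeta>0$. Let $\alpha=d^{-\kappa}$, $d^{-O(1)}\le\epsilon\le1$ and $\delta\le\epsilon d^{-t/2}$. No polynomial-time algorithm is, for all large $d$, an $(\epsilon,\delta)$-DP $(n,\alpha)$-estimator for $\mathsf{CSG}_d$ with*
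$$n\le\begin{cases}c_t\,\dfrac{d^{(t+1)/2}}{\alpha\epsilon}&\text{if }\kappa>(t-2)/4,\\[3mm]\dfrac{d^{3/2-\zeta}}{\alpha^3\epsilon}&\text{if }\kappa\le(t-2)/4.\end{cases}$$
*Here $c_t>0$ depends only on $t$. The first case uses the hypothesis only at order $\ell=t$.*

The next theorem is unconditional. Implicit constants may depend on $t$ and $C$, and $\widetilde O$ hides factors polylogarithmic in $d,1/\alpha,1/\epsilon,1/\delta$.

**Theorem 1.4 (Sample Complexity).** *Let $d\ge t\ge3$, $\alpha\le1/(100t)$, $\epsilon\le1$ and $0<\delta\le\epsilon d^{-t/2}$.*

1. **Lower bound:** *Every $(\epsilon,\delta)$-DP $(n,\alpha)$-estimator for $\mathsf{CSG}_d$ has*
$$n=\Omega\left(\frac d{\alpha^2}+\frac1\epsilon\min\left\{\frac{d^{3/2}}{\alpha^2},\frac{d^{(t+1)/2}}{\alpha}\right\}\right).$$
2. **Exponential time:** *There is an $(\epsilon,\delta)$-DP $(n,\alpha)$-estimator for $\mathsf{SG}_d$ with $n=\widetilde O(d^{3/2}/(\alpha^2\epsilon))$. It tolerates adversarial replacement of an $\Omega(\alpha/\log^{t/2}(1/\alpha))$ fraction of the samples.*
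3. **Polynomial time:** *The Gaussian mechanism gives an $(\epsilon,\delta)$-DP $(n,\alpha)$-estimator for $\mathsf{SG}_d$ with $n=\widetilde O(d/\alpha^2+d^{(t+1)/2}/(\alpha\epsilon))$.*

**Discussion.** Take fourth moments, with $\alpha=d^{-1/2}$, $\epsilon=1$ and $\delta=d^{-10}$. Up to factors $d^{o(1)}$, the sample complexities are as follows.

| | Unbounded time | Polynomial time |
|---|---|---|
| Non-private | $d^2$ [THZ26] | at most $d^{5/2}$ (sample moments) |
| Private | $d^{5/2}$ | $d^3$, under Hypothesis 1.2 |

In general, efficient and inefficient private estimation are polynomially separated for every $0<\kappa<(t-2)/2$. This range is exact, since by Theorem 1.4 the Gaussian mechanism is nearly optimal among all algorithms once $\kappa\ge(t-2)/2$.

**Consequences for the guarantee of [KMV22].** That paper approximates every even directional moment within a factor $1\pm\beta$. On $\mathsf{CSG}_d$ this implies injective error at most $(9t/2)^{t/2}\beta$. A clean sample is a valid corrupted sample, and a rejection can be read as the output $0$. Both lower bounds therefore apply to every algorithm with their guarantee, with $\alpha=O(\beta)$. In the other direction, without outliers, our upper bounds yield their multiplicative guarantee with no condition number assumption (Remark 5.1).

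**What remains open.** We have no matching polynomial-time algorithm for $\kappa<(t-2)/4$. At constant $\alpha$, our lower bounds give only $d^{3/2}/\epsilon$. We also do not determine the additional cost of tolerating outliers in polynomial time.

### 1.2 Related Work

Without privacy, Tang, Han and Zhang [THZ26] showed that the minimax injective error for moments and cumulants is $\sqrt{d/n}$. They also observed that an estimator does not readily give a test here, because the injective norm is hard to evaluate. Our reduction has to overcome this obstacle. General transformations from robustness to privacy [HKMN23, AUZ23] pay for the number of parameters, which here is about $d^t$.

Known computational barriers to privacy come mainly from two sources. Cryptographic constructions give hardness for specially built queries or concept classes [DNR+09, Ull13, BZ16], or for algorithms that must output synthetic data [UV11]. Georgiev and Hopkins [GH22] showed that private estimators with very high success probability are robust, and so inherit the hardness of robust estimation. Chen, Ding, Majid and McKelvie [CDMM26] also go through robustness to obtain gaps in private Bayesian estimation. Theorem 1.3 concerns ordinary moments, allows any output tensor, and needs only constant success probability.

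We borrow several ideas.

- Lemma 4.3 is a fingerprinting argument [BUV14], in the score form of [CWZ23, PH24].
- For worst-case query release, lower bounds with a $1/\alpha^2$ dependence appear in [BUV14, LT25]. Our upper bounds are direct applications of private multiplicative weights [HR10, HLM12] and the Gaussian mechanism.
- Extracting the linear part of a function with a signed combination of noise operators comes from Pisier's inequality [Pis80]. Nagda and Raghavendra [NR25] used noise operators to relate efficient distinguishers to low-degree polynomials.
- Our decoy spikes are an instance of spot-checking with known answers, as in [GM01].

## 2 Technical Overview

We work with tensors of shape $q\times\dots\times q\times p\times p$, where $q\le p\approx d/t$. Put $Q=q^{t-2}$, so that there are $N=Qp^2$ entries. A tensor $\Theta$ is encoded as a block of the $t$-th moment of a distribution $D_\Theta$. The encoding has room for Gaussian tensors $\Theta=\sigma W$ with $\sigma\approx(Qp)^{-1/2}$. Let $T$ be the estimate of this block.

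### 2.1 Privacy Forces Bias

Fingerprinting shows that if $n\ll p^{3/2}\sqrt Q/(\alpha\epsilon)$, then the error $\Theta-T$ contains, on average, a constant multiple of $\sigma W$. The injective norm of $\sigma W$ is about $Q^{-1/2}$, so this contradicts accuracy when $Q\ll\alpha^{-2}$. This gives the unconditional bound.

For larger $Q$ there is no contradiction. The perturbation $\sigma W$ is below the target error, and an estimator is free to ignore it.

### 2.2 Efficiency Forbids Bias

Given a tensor PCA instance $Y$, we can sample from $D_{\sigma Y}$ and compute the mean error $f(Y)$ of the estimator. By the previous step and a symmetrization, the linear part of $f$ under the null is $\lambda Y$ with $\lambda\gtrsim\sigma$. A combination $F$ of noisy copies of $f$, with polylogarithmic total weight, isolates this part. Hence $F(W)\approx\lambda W$ in *Frobenius* norm, which is easy to check.

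The same relation cannot hold when $Y$ contains a spike of strength nearly $N^{1/4}$. The tensor $F(Y)$ is a combination of errors, so its component along the spike should be $\widetilde O(\alpha)$. The component of $\lambda Y$ along the spike is nearly $\sigma N^{1/4}\approx Q^{-1/4}$. We therefore get a test whenever $Q\ll\alpha^{-4}$.

### 2.3 Controlling Failures That Cannot Be Detected

The estimator may fail a third of the time. A failed run can have a large error along the hidden spike, and we cannot evaluate the injective norm to discard it.

We therefore add polynomially many *decoy* spikes of our own, each distributed like the hidden one. We then scale each error down until it is small along every decoy. The hidden spike is exchangeable with the decoys, so it rarely carries the largest error. Decoys bring no additional Gaussian noise, and enough of them fit into the encoding.

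## 3 Preliminaries

Running time counts arithmetic operations and comparisons on real numbers. Gaussian sampling and the singular value decomposition are polynomial-time primitives. This model includes estimators that read their samples to polynomially many bits.

### 3.1 Tensors

For symmetric $E$, Banach's theorem gives $\|E\|_{\rm inj}=\sup_{\|u\|=1}|\langle E,u^{\otimes t}\rangle|$. Fix a $1/(2t)$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le(1+4t)^d$. Changing one factor at a time shows that
$$\|E\|_{\rm inj}\le2\max_{u\in\mathcal U}|\langle E,u^{\otimes t}\rangle|.\tag{2}$$

### 3.2 Concentration and Noise Operators

**Fact 3.1 (Standard Tail Bounds).**

1. [Ver18] A $p\times p$ standard Gaussian matrix $G$ satisfies $\Pr[\|G\|_{\rm op}>2\sqrt p+s]\le e^{-s^2/2}$.
2. [O'D14] A polynomial $\phi$ of degree at most $\ell$ in independent signs satisfies $\|\phi\|_k\le k^{\ell/2}\|\phi\|_2$ for $k\ge2$.
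3. [Tro12] Let $A_i$ be independent centered $p\times p$ matrices with $\|A_i\|_{\rm op}\le L$. Suppose $\sum\mathbb EA_iA_i^\top$ and $\sum\mathbb EA_i^\top A_i$ have operator norm at most $V$. Then $\Pr[\|\sum A_i\|_{\rm op}\ge s]\le2p\exp\big(-\frac{s^2/2}{V+Ls/3}\big)$.
4. [KC22] For i.i.d. samples from a distribution in $\mathsf{SG}_d$, a unit vector $u$ and $s\ge1$, the average of $\langle x_i,u\rangle^t$ is within $O(\sqrt{s/n}+s^{t/2}/n)$ of its mean with probability at least $1-2e^{-s}$.

For $f:\mathbb R^N\to\mathbb R^N$, define $U_\rho f(Y)=\mathbb E_Zf(\rho Y+\sqrt{1-\rho^2}\,Z)$, where $Z$ is standard Gaussian. If $f=\sum_kf_k$ is the orthogonal decomposition by Hermite degree, then $U_\rho f=\sum_k\rho^kf_k$. The linear part is $f_1(Y)=\mathbb E[f(W)W^\top]\,Y$.

The next two lemmas are proved in Appendix A.

**Lemma 3.2 (Isolating Degree One).** *For every $K\ge2$ there are explicit $\rho_1,\dots,\rho_K\in[-\frac12,\frac12]$ and $c_1,\dots,c_K\in\mathbb R$ such that $\sum_j|c_j|\le2K^2$ and $\sum_jc_j\rho_j^k=\mathbf 1[k=1]$ for $0\le k<K$.*

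### 3.3 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for every event $O$ and all inputs $X,X'$ that differ in one point.

**Lemma 3.3.** *Let $T,T'$ be the outputs of an $(\epsilon,\delta)$-DP algorithm on two such inputs, with $\epsilon\le1$. If $|\xi|\le L$ everywhere, then $|\mathbb E\xi(T)-\mathbb E\xi(T')|\le2\epsilon\,\mathbb E|\xi(T')|+2\delta L$.*

**Fact 3.4 (Private Multiplicative Weights [HR10, HLM12]).** Let $\mathcal X$ be finite, and let $\mathcal F$ be a finite set of functions $\mathcal X\to[-1,1]$. There is an $(\epsilon,\delta)$-DP algorithm that, with probability $0.99$, estimates the empirical averages of all functions in $\mathcal F$ within $\beta$. It needs $\sqrt{\log|\mathcal X|}\,\log|\mathcal F|/(\beta^2\epsilon)$ points, up to factors polylogarithmic in this quantity and in $1/\delta$.

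## 4 Hardness of Private Moment Estimation

Given integers $1\le q\le p\le d/t$, we use the notation
$$Q=q^{t-2},\qquad N=Qp^2,\qquad \sigma=\frac1{8t\sqrt{Qp}},\qquad R=2\alpha\sqrt{Qp},\qquad n_*=\frac N{32\epsilon R}=\frac{p^{3/2}\sqrt Q}{64\alpha\epsilon}.$$
We always assume $\epsilon\le1$ and $\delta\le\epsilon d^{-t/2}$. In particular, $\delta\le\epsilon/\sqrt N$. Theorem 1.3 will follow from this reduction.

**Theorem 4.1 (From Private Estimators to Tests).** *Fix integers $1\le\ell_1\le\ell_2$ and $\gamma\in(0,1/4)$. Set $q=b^{\ell_1}$, $p=b^{\ell_2}$, $d=tp$ and $\ell=(t-2)\ell_1+2\ell_2$, so that $N=b^\ell$. Suppose that $\alpha,\epsilon\ge d^{-O(1)}$ and*
$$\alpha Q^{1/4}\le N^{-2\gamma}.\tag{3}$$
*If a polynomial-time algorithm is, for all large $b$, an $(\epsilon,\delta)$-DP $(n,\alpha)$-estimator for $\mathsf{CSG}_d$ with $n\le n_*$, then Hypothesis 1.2 fails for $(\ell,\gamma)$.*

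Sections 4.1 and 4.2 apply to all $1\le q\le p\le d/t$ and make no assumption on running time. Section 4.3 describes the test, Section 4.4 analyzes it, and Section 4.5 derives Theorem 1.3.

### 4.1 Encoding Tensors as Certifiably Subgaussian Distributions

Let $\mathcal V=(\mathbb R^q)^{\otimes(t-2)}\otimes\mathbb R^p\otimes\mathbb R^p\cong\mathbb R^N$. A tensor $E\in\mathcal V$ consists of $Q$ matrices of size $p\times p$, each of operator norm at most $\|E\|_{\rm inj}$. Hence
$$\|E\|_F\le\sqrt{Qp}\,\|E\|_{\rm inj}.\tag{4}$$

For $v=(v_1,\dots,v_{t-2})\in(\{\pm1\}^q)^{t-2}$, let $\Theta[v]$ be the $p\times p$ matrix obtained by contracting the first $t-2$ modes of $\Theta$ with $v_1,\dots,v_{t-2}$. Let $\Pi$ be the Frobenius projection onto the matrices of operator norm at most $1/2$. It is odd and $1$-Lipschitz, and it is computed by clipping singular values.

For any $\Theta\in\mathcal V$, define $D_\Theta$ as follows. Draw $v$ uniformly, put $P=\Pi(\Theta[v])$, and draw
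$$(y,z)\sim\mathcal N(0,\Sigma),\qquad\Sigma=\begin{pmatrix}I&P\\P^\top&I\end{pmatrix}.$$
Output $x=(v,y,z)$, padded to dimension $d$ with independent signs. One block of its $t$-th moment tensor is
$$M(\Theta)=\mathbb E[v_1\otimes\dots\otimes v_{t-2}\otimes y\otimes z]\in\mathcal V.$$

**Lemma 4.2 (Properties of the Encoding).**

1. *$D_\Theta\in\mathsf{CSG}_d$ for every $\Theta$.*
2. *$\|M(\Theta)-\Theta\|_F^2\le\mathbb E_v\big[\|\Theta[v]\|_F^2\cdot\mathbf 1[\|\Theta[v]\|_{\rm op}>1/2]\big]$.*
3. *With probability at least $1-e^{-7p}$, we have $\|\sigma W[v]\|_{\rm op}\le1/4$ for all $v$.*

*Proof.* (1) Given $v$, each of $y$ and $z$ is standard Gaussian. Negating $v_1$ negates $P$, so $\mathbb E[yz^\top]=0$. Thus $x$ is centered and isotropic.

Split $x$ into three blocks $x^{(1)},x^{(2)},x^{(3)}$: all the signs, $y$, and $z$. Split $u$ in the same way. Then
$$\mathbb E\langle x,u\rangle^{2k}\le3^{2k-1}\sum_{a=1}^3\mathbb E\langle x^{(a)},u^{(a)}\rangle^{2k}\le3^{2k-1}(2k-1)!!\sum_{a=1}^3\|u^{(a)}\|^{2k}\le(9k)^k\|u\|^{2k}.$$
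The first step is the sum-of-squares almost triangle inequality (see [KMV22, Section 3]). In each of the other steps, the difference of the two sides is a nonnegative combination of squared monomials. This uses that the even moments of a sign are at most those of a Gaussian, and that $(2k-1)!!\le k^k$.

(2) The entries of $v_1\otimes\dots\otimes v_{t-2}$ are orthonormal functions of $v$. The slices of $M(\Theta)-\Theta$ are the coefficients of $\Pi(\Theta[v])-\Theta[v]$ against these functions. This matrix vanishes when $\|\Theta[v]\|_{\rm op}\le1/2$, and its Frobenius norm is always at most $\|\Theta[v]\|_F$. Bessel's inequality gives the claim.

(3) For each $v$, the matrix $W[v]/\sqrt Q$ is standard Gaussian. By Fact 3.1(1), its norm exceeds $2t\sqrt p$ with probability at most $e^{-2(t-1)^2p}$. There are at most $e^{(t-2)p}$ values of $v$, and $2(t-1)^2-(t-2)\ge7$. ∎

From now on, $T\in\mathcal V$ denotes the block of the estimator's output that corresponds to $M(\Theta)$. Passing to a block does not increase the injective norm. So for every $\Theta$, on $n$ samples from $D_\Theta$,
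$$\Pr\big[\|T-M(\Theta)\|_{\rm inj}\le\alpha\big]\ge2/3.\tag{5}$$

### 4.2 Private Estimators Are Biased

For a norm $\nu$ on $\mathcal V$, let $\psi_\nu(E)=E/\max\{1,\nu(E)\}$. This map scales $E$ into the unit ball of $\nu$.

**Lemma 4.3 (Correlation of the Error with the Noise).** *Fix $\Theta_0\in\mathcal V$ and a norm $\nu\ge\|\cdot\|_F/R$. Let $\Theta=\Theta_0+\sigma W$, and let $T$ be the output of an $(\epsilon,\delta)$-DP algorithm on $n$ samples from $D_\Theta$. Then*
$$\mathbb E\langle\psi_\nu(\Theta-T),W\rangle\ge\sigma\big(N\Pr[\nu(\Theta-T)\le1]-8n\epsilon R\big).$$
*In particular, the right side is at least $\sigma N/4$ if $n\le n_*$ and the probability is at least $1/2$.*

*Proof.* Write $\psi=\psi_\nu$. This map is Lipschitz, and $\|\psi\|_F\le R$.

**The score.** Let $h_\Theta(x)$ be the density of $D_\Theta$ with respect to the product of counting and Lebesgue measure. For fixed $x$, it is bounded and Lipschitz in $\Theta$. The finitely many Lipschitz maps $\Theta\mapsto\Pi(\Theta[v])$ are all differentiable at almost every $\Theta$. At such a point, let $s_\Theta(x)=\nabla_\Theta\ln h_\Theta(x)$.

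Let dots denote derivatives in a direction $H\in\mathcal V$, so that $\|\dot P\|_F\le\|H[v]\|_F$. Then
$$\langle s_\Theta(x),H\rangle=\tfrac12(w^\top Aw-\operatorname{tr}A),\qquad A=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2},\quad w=\Sigma^{-1/2}(y,z).$$
Given $v$, the vector $w$ is standard Gaussian. Since $\Sigma\succeq I/2$, the expression has conditional mean zero and conditional variance $\frac12\|A\|_F^2\le4\|\dot P\|_F^2$. Also $\mathbb E_v\|H[v]\|_F^2=\|H\|_F^2$. Therefore
$$\mathbb E\,s_\Theta(x)=0,\qquad\mathbb E\langle s_\Theta(x),H\rangle^2\le4\|H\|_F^2,\qquad\mathbb E\|s_\Theta(x)\|_F\le2\sqrt N.\tag{6}$$

**Integration by parts.** Fix the data $x_1,\dots,x_n$ and the output $T$. Apply Gaussian integration by parts to the bounded Lipschitz vector field $W\mapsto\psi(\Theta-T)\prod_ih_\Theta(x_i)$. Then integrate over $T$ and the data, which (6) permits. This gives
$$\frac1\sigma\mathbb E\langle\psi(\Theta-T),W\rangle=\mathbb E(\operatorname{div}\psi)(\Theta-T)+\sum_{i=1}^n\mathbb E\langle\psi(\Theta-T),s_\Theta(x_i)\rangle.\tag{7}$$
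Where $\nu<1$, we have $\operatorname{div}\psi=N$. Almost everywhere on $\{\nu>1\}$, Euler's identity $\langle\nabla\nu(E),E\rangle=\nu(E)$ gives $\operatorname{div}\psi=(N-1)/\nu\ge0$. The first term on the right of (7) is thus at least $N\Pr[\nu(\Theta-T)\le1]$.

**Privacy.** Let $T'$ be the output after $x_i$ is replaced by a fresh sample. Put $\xi(\cdot)=\langle\psi(\Theta-\cdot),s_\Theta(x_i)\rangle$. Given $\Theta$, the output $T'$ is independent of $x_i$. So (6) gives $\mathbb E\xi(T')=0$ and $\mathbb E|\xi(T')|\le2R$.

Apply Lemma 3.3 conditionally on $\Theta$ and both datasets, with $L=R\|s_\Theta(x_i)\|_F$, and then average. We get
$$|\mathbb E\xi(T)|\le4\epsilon R+4\delta R\sqrt N\le8\epsilon R.$$
Summing over $i$ in (7) completes the proof. ∎

### 4.3 The Test

We now adopt the parameters of Theorem 4.1. Identify $(\mathbb R^b)^{\otimes\ell}$ with $\mathcal V$ by grouping modes. Every spike becomes a unit rank-one tensor in $\mathcal V$. Set
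$$\Lambda=N^{1/4-\gamma},\qquad K=\lceil2\log_2N\rceil,\qquad r=\lceil\sqrt{Qp}\,\rceil,$$
and take $\rho_j,c_j$ from Lemma 3.2. By (3),
$$\sigma\Lambda=\frac{Q^{-1/4}N^{-\gamma}}{8t}\ge\frac{\alpha N^\gamma}{8t}.\tag{8}$$
Let $\mathcal G$ be the group of maps that apply a signed permutation to each of the $\ell$ modes. Its elements are orthogonal and preserve the distribution of a spike.

> **Algorithm 4.4 (Error with Decoys).**
>
> **Given:** A tensor $Y\in\mathcal V$.
>
> **Output:** A tensor in $\mathcal V$ of Frobenius norm at most $R$.
>
> **Operation:**
> 1. Draw a uniform $g\in\mathcal G$ and independent spikes $S_{j,m}$ for $1\le j\le K$ and $1\le m\le r$.
> 2. Set $\Theta=\sigma\big(gY+\Lambda\sum_{j,m}\rho_jS_{j,m}\big)$. Run the estimator on $n$ samples from $D_\Theta$ to get $T$.
> 3. Let $\nu(E)=\max\big\{\|E\|_F/R,\ \max_{j,m}|\langle E,S_{j,m}\rangle|/(2\alpha)\big\}$. Return $g^{-1}\psi_\nu(\Theta-T)$.

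Let $f(Y)$ be the expected output of Algorithm 4.4, and let $F=\sum_jc_jU_{\rho_j}f$.

> **Algorithm 4.5 (Test for Tensor PCA).**
>
> **Given:** A tensor $Y\in\mathcal V$.
>
> **Output:** "Null" or "planted."
>
> **Operation:**
> 1. For each $j$, run Algorithm 4.4 on $\rho_jY+\sqrt{1-\rho_j^2}\,Z$ with a fresh standard Gaussian $Z$. Add the outputs with weights $c_j$.
> 2. Let $\hat F$ be the average of $N^2$ independent repetitions of Step 1.
> 3. Output "null" if $\|\hat F-\lambda Y\|_F\le\alpha$ for some $\lambda\ge\sigma/4$. Otherwise output "planted."

The test makes $KN^2$ calls to the estimator, and Step 3 minimizes a quadratic in one variable. It therefore runs in polynomial time.

Each repetition has mean $F(Y)$ and norm at most $2K^2R$. Since $R\le2\alpha\sqrt N$, for every $Y$ we have
$$\mathbb E\|\hat F-F(Y)\|_F^2\le16K^4\alpha^2/N=o(\alpha^2).\tag{9}$$

### 4.4 Analysis of the Test

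**The null case.** We first check that the decoys fit into the encoding.

**Lemma 4.6 (Room for Decoys).** *For large $b$, Algorithm 4.4 on input $W$ satisfies $\Pr[\nu(\Theta-T)\le1]\ge1/2$. This also holds conditionally on $g$.*

*Proof.* By (4), $\|\Theta-T\|_{\rm inj}\le2\alpha$ implies $\nu(\Theta-T)\le1$. In view of (5), it is enough to show that $\|M(\Theta)-\Theta\|_F\le\alpha$ with probability $1-o(1)$.

Fix $v$. Write a decoy as $S=u_1\otimes\dots\otimes u_t$. The factors are independent, centered unit vectors, and each $\mathbb Eu_iu_i^\top$ is the identity divided by the dimension. We have
$$S[v]=\phi\,u_{t-1}u_t^\top,\qquad\phi=\prod_{i\le t-2}\langle u_i,v_i\rangle.$$
Here $\phi$ has degree at most $\ell$ in independent signs, and $\mathbb E\phi^2=1$. By Fact 3.1(2), with probability $1-N^{-\omega(1)}$ all $Kr$ decoys have $|\phi|\le N^{\gamma/2}$.

Condition on such values of $\phi$. The decoys then contribute to $\Theta[v]$ a sum of $Kr$ independent centered matrices. By the equality in (8), Fact 3.1(3) applies with
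$$L=Q^{-1/4}N^{-\gamma/2},\qquad V=KrL^2/p\le2KN^{-\gamma}.$$
So this sum has operator norm at most $1/4$ with probability $1-N^{-\omega(1)}$. Together with Lemma 4.2(3), applied to $gW$, this gives $\Pr[\|\Theta[v]\|_{\rm op}>1/2]=N^{-\omega(1)}$, uniformly in $v$.

Finally, $\mathbb E\|\Theta[v]\|_F^4\le N^{O(1)}$. Lemma 4.2(2) and Cauchy–Schwarz give $\mathbb E\|M(\Theta)-\Theta\|_F^2=N^{-\omega(1)}=o(\alpha^2)$. Markov's inequality finishes the proof. ∎

**Lemma 4.7 (Linearity under the Null).** *For large $b$, there is $\lambda\ge\sigma/4$ with $\mathbb E\|F(W)-\lambda W\|_F^2=o(\alpha^2)$.*

*Proof.* Let $f^\circ$ be the expected output of Algorithm 4.4 when $g$ is the identity, and let $J=\mathbb E[f^\circ(W)W^\top]$. Since $f(Y)=\mathbb E_g\,g^{-1}f^\circ(gY)$, we have $\mathbb E[f(W)W^\top]=\mathbb E_g\,g^{-1}Jg$.

The random signs cancel the off-diagonal entries of this average. The permutations act transitively on the $N$ coordinates, so they equalize the diagonal. Hence $f_1(Y)=\lambda Y$ with
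$$\lambda=\operatorname{tr}J/N=\mathbb E\langle f^\circ(W),W\rangle/N.$$

Conditioning on the decoys fixes both $\nu$ and $\Theta_0=\sigma\Lambda\sum\rho_jS_{j,m}$. Apply Lemma 4.3, average over the decoys, and use Lemma 4.6 and $n\le n_*$. This gives $\lambda\ge\sigma/4$.

By Lemma 3.2, $F-f_1=\sum_{k\ge K}\big(\sum_jc_j\rho_j^k\big)f_k$. Each coefficient has magnitude at most $2K^22^{-K}\le2K^2/N^2$. Also $\sum_k\mathbb E\|f_k(W)\|_F^2\le R^2\le4\alpha^2N$. The claim follows by orthogonality. ∎

**The planted case.** The next lemma uses neither the accuracy nor the privacy of the estimator.

**Lemma 4.8 (Decoys Control the Hidden Spike).** *If $Y=\Lambda S+W$, then $\mathbb E|\langle F(Y),S\rangle|\le8K^2\alpha$.*

*Proof.* Fix $j$. The tensor $\rho_jY+\sqrt{1-\rho_j^2}\,Z$ equals $\rho_j\Lambda S+W'$, where $W'$ is standard Gaussian and independent of $S$. Run Algorithm 4.4 on it, condition on $g$, and put $S_{j,0}=gS$.

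The tensors $S_{j,0},\dots,S_{j,r}$ are i.i.d. spikes, independent of $gW'$ and of the other decoys. The tensor $\Theta$ depends on them only through their sum, and the law of $T$ depends only on $\Theta$. The numbers
$$e_m=|\langle\Theta-T,S_{j,m}\rangle|,\qquad0\le m\le r,$$
are therefore exchangeable. In particular, $e_0$ is their strict maximum with probability at most $1/(r+1)$.

The inner product of the algorithm's output with $S$ has magnitude $e_0/\max\{1,\nu(\Theta-T)\}$. This is always at most $R$. If $e_0\le e_m$ for some $m\ge1$, it is at most $2\alpha$, by the definition of $\nu$. Its expectation is thus at most $2\alpha+R/(r+1)\le4\alpha$.

Jensen's inequality gives $\mathbb E|\langle U_{\rho_j}f(Y),S\rangle|\le4\alpha$. Now sum over $j$ with weights $|c_j|$. ∎

*Proof of Theorem 4.1.* If $Y=W$, then Lemma 4.7 and (9) show that the test outputs "null" with probability $1-o(1)$.

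Let $Y=\Lambda S+W$. With probability $1-o(1)$ we have both $\langle Y,S\rangle\ge\Lambda/2$ and $\|\hat F-F(Y)\|_F\le\alpha$. If these hold and the test outputs "null," then by (8),
$$\langle F(Y),S\rangle\ge\frac{\sigma\Lambda}8-2\alpha\ge\Big(\frac{N^\gamma}{64t}-2\Big)\alpha.$$
By Lemma 4.8 and Markov's inequality, this has probability $O(K^2N^{-\gamma})=o(1)$. ∎

### 4.5 Proof of Theorem 1.3

Choose integers $1\le\ell_1\le\ell_2$ such that $\theta=(t-2)\ell_1/\ell_2$ is less than $4\kappa$. Then $Q=p^\theta$ and $\alpha Q^{1/4}\le p^{\theta/4-\kappa}$. Since $N\le p^t$, condition (3) holds for a small enough constant $\gamma>0$. Theorem 4.1 therefore rules out
$$n\le n_*=\frac{(d/t)^{(3+\theta)/2}}{64\alpha\epsilon}.$$

If $\kappa>(t-2)/4$, take $\ell_1=\ell_2=1$. Then $\ell=t$ and $\theta=t-2$, which gives the first case with $c_t=t^{-(t+1)/2}/64$.

Otherwise $4\kappa\le t-2$, and we can choose $\theta\in(4\kappa-\zeta,4\kappa)$. Then $d^{\theta/2}\ge d^{-\zeta/2}\alpha^{-2}$, so $n_*\ge d^{3/2-\zeta}/(\alpha^3\epsilon)$ for large $d$. ∎

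## 5 The Sample Complexity of Private Moment Estimation

We now prove the three parts of Theorem 1.4.

**Lower bound.** Let $p=\lfloor d/t\rfloor$. Let $q\le p$ be the largest positive integer with $\alpha\sqrt Q\le1/(100t)$. Then $\sqrt Q=\Omega(\min\{1/\alpha,d^{(t-2)/2}\})$.

Take $\Theta=\sigma W$ and $\nu=\|\cdot\|_F/R$. By Lemma 4.2, $M(\Theta)=\Theta$ with probability at least $1-e^{-7p}$. So (4) and (5) give $\Pr[\nu(\Theta-T)\le1]\ge1/2$. If $n\le n_*$, Lemma 4.3 yields
$$\sigma N/4\le\mathbb E\langle\psi_\nu(\Theta-T),W\rangle\le R\sqrt N.$$
This says that $\alpha\sqrt Q\ge1/(64t)$, contrary to the choice of $q$. Hence $n>n_*$, which is the privacy term.

For the term $d/\alpha^2$, take $q=1$ and $\Theta=e_1a^\top$, where $e_1$ is a coordinate vector and $\|a\|\le6\alpha$. Then $M(\Theta)=\Theta$, and
$$\mathrm{KL}(D_\Theta\,\|\,D_0)=-\tfrac12\ln(1-\|a\|^2)\le36\alpha^2.$$
There are $3^p$ such vectors $a$ at pairwise distances greater than $2\alpha$. These are also the injective distances between the corresponding tensors. Fano's inequality gives $36n\alpha^2\ge\frac23p\ln3-\ln2=\Omega(d)$. ∎

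Both algorithms below start by replacing every point of norm greater than $\varrho$ with $0$. By (1) and a net argument, we can choose $\varrho=O(\sqrt{d+\log n})$ so that, with probability $0.99$, no clean sample is changed.

**Exponential time.** Round each point to an $\alpha/(20t\varrho^{t-1})$-net $\mathcal X$ of the ball of radius $\varrho$. We may take $\log|\mathcal X|=O(d\log(\varrho/\alpha))$.

For $u\in\mathcal U$, let $\varphi_u(x)$ be $\langle x,u\rangle^t$ clipped to $[-\tau,\tau]$. By (1), some $\tau=O(\log^{t/2}(1/\alpha))$ makes the bias from clipping at most $\alpha/20$. Apply Fact 3.4 to the functions $\varphi_u/\tau$ with $\beta=\alpha/(20\tau)$, and multiply the answers by $\tau$ to get estimates $a_u$. This is $(\epsilon,\delta)$-DP and needs $\widetilde O(d^{3/2}/(\alpha^2\epsilon))$ points.

With probability at least $0.9$, each of the following contributes at most $\alpha/20$ to the error of every $a_u$:

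- clipping;
- rounding to $\mathcal X$;
- the mechanism of Fact 3.4;
- sampling, which contributes $O(\tau\sqrt{d/n})$ by Hoeffding's inequality and a union bound;
- replacement of an $\eta\le\alpha/(40\tau)$ fraction of the samples, which contributes at most $2\eta\tau$.

Thus $|a_u-\langle M^{(t)},u^{\otimes t}\rangle|\le\alpha/4$ on $\mathcal U$. Output a symmetric $\hat M$ that minimizes $\max_{u\in\mathcal U}|a_u-\langle\hat M,u^{\otimes t}\rangle|$. It is within $\alpha/2$ of $M^{(t)}$ on the net, and hence within $\alpha$ in injective norm by (2). ∎

**Polynomial time.** After truncation, $\frac1n\sum_ix_i^{\otimes t}$ has Frobenius sensitivity at most $2\varrho^t/n$. Add independent Gaussian noise of standard deviation $\varsigma=\Theta(\varrho^t\sqrt{\log(1/\delta)}/(n\epsilon))$ to each entry, and symmetrize. This is $(\epsilon,\delta)$-DP [DR14].

Apply Fact 3.1(4) with $s=O(d)$ and a Gaussian tail bound to each $u\in\mathcal U$. By a union bound and (2), with probability at least $0.9$ the injective error is
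$$O\big(\sqrt{d/n}+d^{t/2}/n+\varsigma\sqrt d\big).$$
This is at most $\alpha$ for the stated $n$. ∎

**Remark 5.1 (Unknown mean and covariance).** Suppose there are no outliers, and $x$ is subgaussian relative to its own unknown mean $\mu$ and covariance $\Sigma_*\succ0$. The algorithms of [BHS23] use $\widetilde O(d^{3/2}/\epsilon)$ samples to privately find, with high probability, $\hat\mu$ and $\hat\Sigma$ with $\|\Sigma_*^{-1/2}(\hat\mu-\mu)\|\le1$ and $\Sigma_*/2\preceq\hat\Sigma\preceq2\Sigma_*$.

The vector $x'=(1,\hat\Sigma^{-1/2}(x-\hat\mu))$ then satisfies (1) with a larger constant. We can estimate its $t$-th moment on fresh samples with either algorithm above. Moreover, $\langle x,u\rangle=\langle x',u'\rangle$ for $u'=(\langle\hat\mu,u\rangle,\hat\Sigma^{1/2}u)$, and $\|u'\|^2\le4\,\mathbb E\langle x,u\rangle^2$. For even $t$, Jensen's inequality shows that every directional moment of $x$ is estimated within a factor $1\pm2^t\alpha$.

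## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.2

Let $\mathsf C_m$ be the Chebyshev polynomials of the first kind, and let $x_j=\cos\frac{(2j-1)\pi}{2K}$. For $1\le m<K$ and $0\le m'<K$, discrete orthogonality gives $\frac2K\sum_j\mathsf C_m(x_j)\mathsf C_{m'}(x_j)=\mathbf 1[m=m']$. Define
$$w_j=\frac2K\sum_{m=1}^{K-1}\mathsf C_m'(0)\,\mathsf C_m(x_j).$$
Then $\sum_jw_jP(x_j)=P'(0)$ holds for $P=\mathsf C_0,\dots,\mathsf C_{K-1}$, and hence for every polynomial $P$ of degree less than $K$. Since $|\mathsf C_m'(0)|\le m$ and $|\mathsf C_m(x_j)|\le1$, we have $|w_j|\le K$. Take $\rho_j=x_j/2$ and $c_j=2w_j$. ∎

### A.2 Proof of Lemma 3.3

Write $\xi=\xi_+-\xi_-$. Integrating the privacy inequality over the level sets of each part gives
$$\mathbb E\xi_+(T)\le e^\epsilon\,\mathbb E\xi_+(T')+\delta L,\qquad\mathbb E\xi_-(T)\ge e^{-\epsilon}\,\mathbb E\xi_-(T')-\delta L.$$
Subtract the second inequality from the first, and use $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$. This bounds $\mathbb E\xi(T)-\mathbb E\xi(T')$ from above. The same argument applied to $-\xi$ bounds it from below. ∎
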